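# Consistency of Sparse Regression by Projection: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse regression by projection estimates a direction with a ridge penalty and a squared $l_1$ penalty, and then fits its length by projection. The main theorem of Qi, Luo, Carroll and Zhao (2014) asserts that the method is consistent for both model selection and parameter estimation over a range of tuning exponents. We show that this theorem is false as stated: both conclusions can fail for an orthogonal design. We then determine exactly the exponents for which it is true, and give a short proof covering all of them, with no additional assumption on the model. The proof compares values of the objective function on a cylinder. It needs no subgradient, matrix inverse or auxiliary estimate, and probability enters through one union bound.

**Some Key Words:** Convexity; Counterexample; Model selection consistency; Sparse regression by projection; Squared $l_1$ penalty.

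**Short title:** Consistency of Sparse Regression by Projection

## 1 Introduction

Penalized least squares methods, such as the Lasso (Tibshirani, 1996) and the elastic net (Zou and Hastie, 2005), are standard tools for high-dimensional regression. Their penalties select variables, but also shorten the estimated coefficient vector. Qi *et al.* (2014) proposed *sparse regression by projection*, in which the penalty determines only the direction of this vector. Their main theoretical result, Theorem 3.2 of that paper, states that the method recovers the signs of the coefficients and is consistent in the $l_2$ norm.

Results of this kind are usually proved through the Karush–Kuhn–Tucker conditions. One constructs a candidate on the true support, checks its signs, and verifies dual feasibility off the support. This approach was used for the Lasso by Zhao and Yu (2006) and Wainwright (2009), for elastic nets by Jia and Yu (2010) and Zhu *et al.* (2021), and for general convex penalties by Lee *et al.* (2015). Gregoratti *et al.* (2021) applied it to the exclusive group Lasso, whose penalty is also built from squared $l_1$ norms.

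In this paper, we give a more direct argument. It cannot establish the theorem of Qi *et al.* (2014) as printed, because that statement is false. In their notation, recalled below, we prove that for exponents satisfying their hypotheses, *the theorem is true if and only if $d_1+d_2+c_3>1/2$.* We know of no earlier correction. We have used the accepted version of their paper and have not seen the online appendix containing its proof, so we do not locate the step that fails.

The ideas in our argument have earlier sources. Fan and Li (2001, Theorem 1 and Lemma 1) obtained a sparse local optimum by comparing objective values on a sphere, and then showing that it pays to set the irrelevant coordinates to zero. The use of convexity to confine a global minimizer is explained by Hjort and Pollard (1993, Lemma 2). We combine these ideas on a cylinder that leaves the irrelevant coordinates unrestricted. No result from any of these papers is assumed.

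Section 2 states the original claim and gives a counterexample. Section 3 presents a finite sample result, from which the corrected theorem and its converse follow in Section 4. We close with a discussion in Section 5. The theorems are proved in the Appendix.

## 2 Sparse regression by projection

### 2.1 The two estimates

Consider models $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon$ indexed by $n$, where $\mathbf X$ is a nonrandom $n\times p$ matrix and the errors are independent standard normal variables. We suppress the index $n$. The nonzero coordinates of $\boldsymbol\beta$ are the first $q\ge1$. On bold symbols, the subscripts 1 and 2 denote the first $q$ and the last $p-q$ coordinates or columns. Put
$$
\mathbf C=\mathbf X^{\mathrm T}\mathbf X/n,\qquad \mathbf C_{11}=\mathbf X_1^{\mathrm T}\mathbf X_1/n,\qquad \mathbf C_{21}=\mathbf X_2^{\mathrm T}\mathbf X_1/n,\qquad \beta_{\min}=\min_{j\le q}|\beta_j|,
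$$
and let $\rho$ be the largest singular value of $\mathbf C_{21}$.

For $\tau>0$ and $0<\lambda<1$, let $\widehat{\boldsymbol\beta}$ be the minimizer of the strictly convex function
$$
F(\mathbf b)=\|\mathbf y-\mathbf X\mathbf b\|_2^2+\tau\|\mathbf b\|_\lambda^2,\qquad \|\mathbf b\|_\lambda^2=(1-\lambda)\|\mathbf b\|_2^2+\lambda\|\mathbf b\|_1^2 .
$$
If $\widehat{\boldsymbol\beta}\ne\mathbf 0$, then $\mathbf X\widehat{\boldsymbol\beta}\ne\mathbf 0$, since otherwise $F(\mathbf 0)<F(\widehat{\boldsymbol\beta})$. The projection estimate is then
$$
\widehat{\boldsymbol\gamma}=\frac{\mathbf y^{\mathrm T}\mathbf X\widehat{\boldsymbol\beta}}{\|\mathbf X\widehat{\boldsymbol\beta}\|_2^2}\,\widehat{\boldsymbol\beta}
=\left(1+\frac{\tau\|\widehat{\boldsymbol\beta}\|_\lambda^2}{\|\mathbf X\widehat{\boldsymbol\beta}\|_2^2}\right)\widehat{\boldsymbol\beta}. \tag{2.1}
$$
The second equality holds because the quadratic $t\mapsto F(t\widehat{\boldsymbol\beta})$ has zero derivative at $t=1$. The same scaling relation appears in Theorem 3.1 of Qi *et al.* (2014). We set $\widehat{\boldsymbol\gamma}=\mathbf 0$ if $\widehat{\boldsymbol\beta}=\mathbf 0$. Thus the two estimates always have the same signs, where $\operatorname{sign}(0)=0$.

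### 2.2 The consistency claim

Fix constants $0\le c_1<c_2\le1$, $0<c_4<c_1/2<c_0/2$ and $c_3>0$, and a positive integer $k$. Qi *et al.* (2014) let $n,p\to\infty$ under the following condition.

**Condition 1.** *For some positive constants $M_1,M_2,M_3$:*

1. *$\rho=O(n^{-c_0})$.*
2. *The eigenvalues of $\mathbf C$ are below $M_1$, and those of $\mathbf C_{11}$ are above $M_2$.*
3. *$\beta_{\min}\ge M_3n^{(c_2-1)/2}$, $\|\boldsymbol\beta\|_2\sim n^{c_3}$, $E\varepsilon_i^{2k}<\infty$, $q=O(n^{c_1})$ and $p=O(n^{c_4k})$.*

Our results hold whether $\sim$ means asymptotic equality or equality of order. Write $D=d_1+\max(0,c_1+d_2)+c_3$. The tuning parameters are required to satisfy
$$
\tau=n^{d_1},\qquad \lambda=n^{d_2},\qquad -c_0<d_2<-\frac{c_1}{2},\qquad \frac12+c_4<D<\frac{1+c_2}{2}. \tag{2.2}
$$

**Claim** (Qi *et al.*, 2014, Theorem 3.2). *Under Condition 1 and (2.2), there is a $\delta>0$, depending only on $c_0,\dots,c_4,d_1,d_2$, such that*
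$$
P\{\operatorname{sign}\widehat{\boldsymbol\beta}=\operatorname{sign}\widehat{\boldsymbol\gamma}=\operatorname{sign}\boldsymbol\beta\}\ge1-O(n^{-\delta k}), \tag{2.3}
$$
*and*
$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2\to0,\qquad \|\widehat{\boldsymbol\gamma}-\boldsymbol\beta\|_2\to0\qquad\text{in probability}. \tag{2.4}
$$

### 2.3 A counterexample

**Example 1.** Take
$$
c_0=c_2=1,\quad c_1=\tfrac12,\quad c_3=\tfrac1{10},\quad c_4=\tfrac1{20},\quad k=20,\quad d_1=\tfrac12,\quad d_2=-\tfrac34 .
$$
Then $-1<d_2<-1/4$ and $0.55<D=0.6<1$, so (2.2) holds. Let $\mathbf X$ have $p=n-1$ centered columns with $\mathbf X^{\mathrm T}\mathbf X=n\mathbf I$, and let $\boldsymbol\beta=(n^{1/10},0,\dots,0)^{\mathrm T}$. Condition 1 holds with $q=1$, $\rho=0$, $M_1=2$, $M_2=1/2$ and $M_3=1$.

The least squares estimate $\mathbf z=\mathbf X^{\mathrm T}\mathbf y/n$ is $\text{Normal}(\boldsymbol\beta,\mathbf I/n)$, and
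$$
F(\mathbf b)=\|\mathbf y-\mathbf X\mathbf z\|_2^2+n\|\mathbf b-\mathbf z\|_2^2+\tau\|\mathbf b\|_\lambda^2 .
$$
Hence $F(\widehat{\boldsymbol\beta})\le F(\mathbf z)$ gives
$$
\|\widehat{\boldsymbol\beta}-\mathbf z\|_2^2\le\frac{\tau}{n}(1+\lambda p)\|\mathbf z\|_2^2=O_P(n^{-1/2+1/4+1/5})=o_P(1).
$$
Since $n\|\mathbf z_2\|_2^2$ is chi-squared with $n-2$ degrees of freedom, $\|\widehat{\boldsymbol\beta}_2\|_2\to1$ in probability. By (2.1), $\|\widehat{\boldsymbol\gamma}_2\|_2\ge\|\widehat{\boldsymbol\beta}_2\|_2$. But $\boldsymbol\beta_2=\mathbf 0$, so (2.3) and (2.4) both fail, for both estimates.

## 3 Sign recovery in finite samples

### 3.1 Motivation

Starting from $\boldsymbol\beta$, give an irrelevant variable $j$ a small coefficient $t$. To first order, the residual sum of squares changes by $-2w_jt$ and the penalty increases by $2T|t|$, where
$$
\mathbf w=\mathbf X^{\mathrm T}\boldsymbol\varepsilon,\qquad T=\tau\lambda\|\boldsymbol\beta\|_1 .
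$$
Thus $T$ acts as the selection threshold. For a standardized predictor, $w_j$ has standard deviation $\sqrt n$, and (2.2) does not ensure that $T$ exceeds this level. In Example 1, $T=n^{-3/20}$.

### 3.2 A deterministic threshold

Define
$$
B=\sqrt q\,T+\tau\|\boldsymbol\beta\|_2,\qquad r=\frac{4B}{nM_2},\qquad \eta=\frac{r}{\beta_{\min}}+\frac{n\rho r}{T}.
$$
Here $B$ measures the pull of the penalty on the relevant coordinates, $r$ is the resulting error bound, and $\eta$ is the relative uncertainty in the threshold. Because $\|\boldsymbol\beta\|_2\le\|\boldsymbol\beta\|_1\le\sqrt q\|\boldsymbol\beta\|_2$,
$$
B\le\tau(1+\lambda q)\|\boldsymbol\beta\|_2,\qquad B\le(\sqrt q+1/\lambda)\,T. \tag{3.1}
$$

**Theorem 3.1.** *Suppose that the eigenvalues of $\mathbf C_{11}$ are at least $M_2>0$. The following statements hold for every value of $\boldsymbol\varepsilon$.*

*(a). If $\|\mathbf w\|_\infty<(1-\eta)T$, then $\widehat{\boldsymbol\beta}$ and $\widehat{\boldsymbol\gamma}$ have the signs of $\boldsymbol\beta$, and*
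$$
\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|_2<r,\qquad \|\widehat{\boldsymbol\gamma}-\boldsymbol\beta\|_2<3r/2 .
$$

*(b). If $\widehat{\boldsymbol\beta}_2=\mathbf 0$, then $\|\mathbf w_2\|_\infty\le(1+\eta)T+\eta\|\mathbf w_1\|_\infty$.*

Consistency uses only part (a). Part (b) serves to show that the correction is sharp.

## 4 Model selection and parameter estimation in high dimension

### 4.1 The corrected theorem

**Theorem 4.1.** *Assume Condition 1 and (2.2). For all large $n$, with probability at least*
$$
1-2p\exp\{-T^2/(8M_1n)\}, \tag{4.1}
$$
*both estimates have the signs of $\boldsymbol\beta$ and have $l_2$ error at most $3r/2=O(n^{D-1})=o(1)$. In particular:*

*(a). If $d_1+d_2+c_3>1/2$, then (2.3) holds for every $\delta>0$, and (2.4) holds.*

*(b). More generally, given $\delta>0$, both (2.3) and (2.4) hold if $T^2\ge8M_1(c_4+\delta)k\,n\log n$ for all large $n$.*

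Since $D\ge d_1+d_2+c_3+c_1$ and $c_1>c_4$, the inequality in (a) implies $D>1/2+c_4$. The correction therefore replaces one inequality in (2.2) and leaves everything else unchanged.

### 4.2 Sharpness of the correction

**Theorem 4.2.** *Assume (2.2).*

*(a). If $d_1+d_2+c_3\le1/2$, there are models satisfying Condition 1 for which the probability in (2.3) tends to zero.*

*(b). Suppose that Condition 1 holds and that some column of $\mathbf X_2$ has squared length at least $M_4n$, where $M_4>0$ is fixed. If the probability in (2.3) tends to one, then $T/\sqrt n\to\infty$. If (2.3) holds, then*
$$
\liminf_{n\to\infty}\frac{T^2}{n\log n}\ge2M_4\delta k .
$$

Parts (a) of the two theorems settle the Claim for every admissible choice of exponents. Parts (b) treat an individual sequence of models. As soon as one irrelevant predictor is standardized, the sufficient condition on $T$ is necessary up to a constant factor.

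The failure of the Claim is not confined to special designs. Condition 1 gives
$$
T\le\tau\lambda\sqrt q\,\|\boldsymbol\beta\|_2=O(n^{D-c_1/2}).
$$
The range $1/2+c_4<D\le(1+c_1)/2$ is always nonempty and is allowed by (2.2). In this range $T=O(\sqrt n)$, so model selection consistency fails for *every* sequence of models that satisfies Condition 1 and has a standardized irrelevant predictor.

### 4.3 Other tuning parameters and error distributions

Under Condition 1 alone, consistent tuning parameters always exist. Choose $d_2$ and $a$ with
$$
c_1/2<-d_2<\min(c_0,c_2/2),\qquad 0<a<c_2/2+d_2 .
$$
Set $\lambda=n^{d_2}$ and $\tau=n^{1/2+a}/(\lambda\|\boldsymbol\beta\|_1)$, so that $T=n^{1/2+a}$. The second bound in (3.1) gives
$$
r=O(n^{a-d_2-1/2})\to0,\qquad \eta=O(n^{a-d_2-c_2/2}+n^{-c_0-d_2})\to0 .
$$
Theorem 3.1(a) and the tail bound (A.6) below then yield (2.3) and (2.4). This choice depends on $\|\boldsymbol\beta\|_1$, so it is an existence statement only.

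Condition 1 also contains a moment assumption, which is automatic for normal errors. Suppose that the errors are only i.i.d. from a fixed distribution with mean zero and $E\varepsilon_i^{2k}<\infty$. Expand $Ew_j^{2k}$ and group the terms by the pattern of equal indices. Terms in which some index occurs exactly once vanish, and $\sum_i|X_{ij}|^m\le(M_1n)^{m/2}$ for $m\ge2$. Hence $Ew_j^{2k}=O(n^k)$ uniformly in $j$, and Markov's inequality replaces (4.1) by $1-O(pn^k/T^{2k})$. Under (2.2), conclusions (2.3) and (2.4) therefore hold with $\delta=2(d_1+d_2+c_3)-1-c_4$ whenever this number is positive.

## 5 Discussion

The qualitative conclusion of Qi *et al.* (2014) survives: under Condition 1, a suitably tuned sparse regression by projection is consistent for both selection and estimation. Their range of tuning parameters has to be changed, because it allows the threshold $\tau\lambda\|\boldsymbol\beta\|_1$ to fall below the noise level.

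With a squared $l_1$ penalty, the usual approach must construct a restricted solution and verify dual feasibility against a threshold that depends on this random solution. The cylinder argument avoids both steps. Support recovery, signs and the $l_2$ bound all follow on one event, and (2.1) transfers them to the projection estimate. The argument does use the spectral bound on $\mathbf C_{21}$ in Condition 1, and we do not claim that it replaces the usual approach under weaker irrepresentable conditions.

## Appendix: Proofs

Sections A.1 and A.2 contain the whole consistency proof. Sections A.3 and A.4 prove the converse.

### A.1 Proof of Theorem 3.1(a)

Write $F(\mathbf b)=F(\mathbf b_1,\mathbf b_2)$ and $\mathbf h=\mathbf b_1-\boldsymbol\beta_1$. Moving from $\boldsymbol\beta$ to $(\mathbf b_1,\mathbf 0)$ changes the residual sum of squares by $\|\mathbf X_1\mathbf h\|_2^2-2\mathbf w_1^{\mathrm T}\mathbf h$. Every norm satisfies $\|\boldsymbol\beta_1+\mathbf h\|^2\ge\|\boldsymbol\beta_1\|^2-2\|\boldsymbol\beta_1\|\|\mathbf h\|$. Applying this to both penalty terms, and using $\|\mathbf h\|_1\le\sqrt q\|\mathbf h\|_2$, we obtain
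$$
F(\mathbf b_1,\mathbf 0)-F(\boldsymbol\beta)\ge\|\mathbf h\|_2\left\{nM_2\|\mathbf h\|_2-2\sqrt q\|\mathbf w_1\|_\infty-2B\right\}. \tag{A.1}
$$
Next, expanding the squares gives
$$
\begin{aligned}
F(\mathbf b_1,\mathbf b_2)-F(\mathbf b_1,\mathbf 0)={}&2\tau\lambda\|\mathbf b_1\|_1\|\mathbf b_2\|_1-2\mathbf b_2^{\mathrm T}(\mathbf w_2-n\mathbf C_{21}\mathbf h)\\
&+\|\mathbf X_2\mathbf b_2\|_2^2+\tau\|\mathbf b_2\|_\lambda^2 .
\end{aligned} \tag{A.2}
$$
Since $\tau\lambda q\le T/\beta_{\min}$, we also have
$$
\tau\lambda\|\mathbf h\|_1+\|n\mathbf C_{21}\mathbf h\|_\infty\le(T/\beta_{\min}+n\rho)\|\mathbf h\|_2=\eta T\|\mathbf h\|_2/r. \tag{A.3}
$$

Now assume $\|\mathbf w\|_\infty<(1-\eta)T$, and consider the cylinder $\{\mathbf b:\|\mathbf h\|_2\le r\}$. Drop the last two terms of (A.2), and use $\tau\lambda\|\mathbf b_1\|_1\ge T-\tau\lambda\|\mathbf h\|_1$ and (A.3). On the cylinder, this gives
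$$
F(\mathbf b_1,\mathbf b_2)-F(\mathbf b_1,\mathbf 0)\ge2\|\mathbf b_2\|_1\{(1-\eta)T-\|\mathbf w_2\|_\infty\}>0\quad\text{if }\mathbf b_2\ne\mathbf 0. \tag{A.4}
$$
On its boundary, $nM_2\|\mathbf h\|_2=4B$, while $\sqrt q\|\mathbf w_1\|_\infty<\sqrt q\,T\le B$. Hence (A.4) and (A.1) give $F(\mathbf b)\ge F(\mathbf b_1,\mathbf 0)>F(\boldsymbol\beta)$ there.

By convexity, $F\le F(\boldsymbol\beta)$ on the segment from $\boldsymbol\beta$ to $\widehat{\boldsymbol\beta}$, so this segment does not meet the boundary. Thus $\|\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_1\|_2<r$, and (A.4) forces $\widehat{\boldsymbol\beta}_2=\mathbf 0$. The assumption implies $\eta<1$, so $r<\beta_{\min}$. Therefore $\widehat{\boldsymbol\beta}$ has the signs of $\boldsymbol\beta$, and so does $\widehat{\boldsymbol\gamma}$.

Finally, $|\widehat\beta_j|\le2|\beta_j|$ for all $j$, so
$$
\tau\|\widehat{\boldsymbol\beta}\|_\lambda^2\le\left(\tau\|\widehat{\boldsymbol\beta}\|_2+\sqrt q\,\tau\lambda\|\widehat{\boldsymbol\beta}\|_1\right)\|\widehat{\boldsymbol\beta}\|_2\le2B\|\widehat{\boldsymbol\beta}\|_2 .
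$$
Since $\|\mathbf X\widehat{\boldsymbol\beta}\|_2^2\ge nM_2\|\widehat{\boldsymbol\beta}\|_2^2$, (2.1) gives $\|\widehat{\boldsymbol\gamma}-\widehat{\boldsymbol\beta}\|_2\le2B/(nM_2)=r/2$. ∎

### A.2 Proof of Theorem 4.1

By (3.1), $B=O(n^D)$ and $B/T=O(n^{c_1/2}+n^{-d_2})=O(n^{-d_2})$. Hence
$$
r=O(n^{D-1}),\qquad \eta=O\!\left(n^{D-(1+c_2)/2}+n^{-c_0-d_2}\right), \tag{A.5}
$$
and all three exponents are negative by (2.2). Each $w_j$ is normal with mean zero and variance at most $M_1n$, so
$$
P(\|\mathbf w\|_\infty\ge t)\le2p\exp\{-t^2/(2M_1n)\},\qquad t>0. \tag{A.6}
$$
For large $n$ we have $\eta\le1/2$. Taking $t=T/2$ and applying Theorem 3.1(a) proves the first assertion.

Under the assumption in (b), the failure probability is at most $2pn^{-(c_4+\delta)k}=O(n^{-\delta k})$, which proves (b). Part (a) follows from (b), because $T\ge\tau\lambda\|\boldsymbol\beta\|_2\sim n^{d_1+d_2+c_3}$. ∎

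### A.3 Proof of Theorem 3.1(b)

Relations (A.1)–(A.3) hold for every $\mathbf w$. Suppose that $\widehat{\boldsymbol\beta}_2=\mathbf 0$, and take $\mathbf b_1=\widehat{\boldsymbol\beta}_1$. The left side of (A.1) is then nonpositive. Since $\sqrt q\le B/T$, it follows that
$$
T\|\mathbf h\|_2/r\le(T+\|\mathbf w_1\|_\infty)/2 .
$$
The left side of (A.2) is nonnegative for every $\mathbf b_2$. Let $\mathbf b_2$ be $\pm t$ times a coordinate vector, divide by $t$, and let $t\downarrow0$. This gives
$$
\|\mathbf w_2-n\mathbf C_{21}\mathbf h\|_\infty\le\tau\lambda\|\mathbf b_1\|_1\le T+\tau\lambda\|\mathbf h\|_1 .
$$
By (A.3), $\|\mathbf w_2\|_\infty\le T+\eta T\|\mathbf h\|_2/r\le T+\eta(T+\|\mathbf w_1\|_\infty)$. ∎

### A.4 Proof of Theorem 4.2

Let $e_n=P(\eta\|\mathbf w_1\|_\infty>\sqrt n)$. Under Condition 1, (A.5) and (A.6) show that $e_n\le2p\exp\{-1/(2M_1\eta^2)\}$ tends to zero faster than any power of $n$. By Theorem 3.1(b),
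$$
P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\le P\{\|\mathbf w_2\|_\infty\le(1+\eta)T+\sqrt n\}+e_n. \tag{A.7}
$$
Below, $Z$ denotes a standard normal variable.

(a). Let $p=\min(n-1,\lfloor n^{c_4k}\rfloor)$, let $\mathbf X$ have centered columns with $\mathbf X^{\mathrm T}\mathbf X=n\mathbf I$, and let $\boldsymbol\beta=(n^{c_3},0,\dots,0)^{\mathrm T}$. Condition 1 holds as in Example 1, and $T=n^{d_1+d_2+c_3}\le\sqrt n$. The variables $w_j/\sqrt n$ are independent and standard normal. For large $n$, the right side of (A.7) is therefore at most $P(|Z|\le3)^{p-1}+e_n$, which tends to zero.

(b). Put $t_n=\{(1+\eta)T/\sqrt n+1\}/\sqrt{M_4}$. Keeping only the given column in (A.7), we obtain
$$
P(|Z|>t_n)\le P(\widehat{\boldsymbol\beta}_2\ne\mathbf 0)+e_n .
$$
If the probability in (2.3) tends to one, then $t_n\to\infty$, and hence $T/\sqrt n\to\infty$. If (2.3) holds, the right side is $O(n^{-\delta k})$. Since $t^{-2}\log P(|Z|>t)\to-1/2$ as $t\to\infty$, we get $\liminf t_n^2/\log n\ge2\delta k$. As $\eta\to0$, this is the stated bound. ∎
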